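# The Role of Dimension and the EMA Parameter in the Individual Convergence of Adaptive Heavy-ball Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

The adaptive heavy-ball (HB) method of Tao, Long, Wu and Tao combines the momentum $\beta_{1t}=\frac t{t+2}$ with a diagonal step size, computed by an exponential moving average (EMA) with parameter $\beta_{2t}=1-\frac\gamma t$. Its last iterate has been reported to converge at the rate $O(1/\sqrt t)$, with $\gamma$ and the dimension $d$ affecting only the constant. We show that they determine the exponent. For convex problems on a box with bounded unbiased subgradients and $d\ge2$, the best almost sure guarantee is $t^{-\theta+o(1)}$, where
$$\theta=\max\Big\{0,\ \frac{1-(d-1)\gamma}2\Big\}.$$
The reported rate therefore fails in every dimension $d\ge2$, and no polynomial rate survives once $(d-1)\gamma\ge1$. For $d\ge25/\gamma+17$, the method can fail to converge even with exact gradients of a smooth, strongly convex function.

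## 1 Introduction

The convergence of the last iterate, or *individual convergence*, separates momentum methods from stochastic gradient descent (SGD). On nonsmooth convex problems, the last iterate of SGD loses a logarithmic factor (Harvey et al., 2019), and no horizon-free step size schedule attains $O(1/\sqrt t)$ (Kornowski & Shamir, 2026). Primal averaging does attain this rate (Nesterov & Shikhman, 2015; Cutkosky, 2019). Applied to unconstrained SGD, it is the HB method of Polyak (1964) with increasing momentum.

Coordinatewise step sizes are also well understood. AdaGrad (Duchi et al., 2011) has $O(\sqrt t)$ regret, and so does its EMA variant for every $\gamma\in(0,1]$ (Mukkamala & Hein, 2017). Tao et al. (2021, Theorem 5) combined the two techniques and stated an individual rate of $O(1/\sqrt t)$ on bounded domains. This rate is also listed in the comparison of Li et al. (2022). There are three reasons to revisit it.

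- The proof takes the auxiliary point $w_t+t(w_t-w_{t-1})$ to be feasible, and hence bounded. The projection only makes $w_t$ feasible.
- The role of $\beta_{1t}$ has been studied closely. To our knowledge, it has not been asked which values of $\gamma$ are compatible with this momentum.
- Known counterexamples concern other regimes: Adam with constant $\beta_2$ (Reddi et al., 2018; Heilman & Mohanty, 2026), constant learning rates (Bock & Weiß, 2022; Goujaud et al., 2023), or AdaGrad without momentum (Preobrazhenskaia et al., 2026; Ou & Wang, 2026).

We determine how the individual rate depends on $\gamma$ and $d$.

- The error is almost surely $O(t^{-\theta}\log^2t)$ (Theorem 2).
- For every $d\ge2$ and every $\gamma$, the exponent $\theta$ cannot be improved, either almost surely or in expectation (Theorem 5).
- For $d\ge25/\gamma+17$, convergence can fail without noise, nonsmoothness or active constraints (Theorem 6).

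The denominators of the step sizes act as masses. The method keeps its velocity when a mass grows, so its kinetic energy increases. If the energy moves between coordinates, and each mass grows while its coordinate holds the energy, the gains multiply. The rate is thus governed by the *determinant* of the preconditioner.

Theorems 2 and 5 are proved in the main text, and Theorem 6 in the supplementary material.

## 2 Problem Statement and Related Work

We minimize a convex Lipschitz function $f$ over a compact box $Q\subset\mathbb R^d$ containing $0$. Let $w^*$ be a minimizer and $\Delta_t=f(w_t)-f(w^*)$. Let $\mathcal F_t$ be the history up to the $t$-th oracle output $\hat g_t$.

**Assumption 1.** *For some $M$, $\|\hat g_t\|\le M$ and $g_t:=\mathbb E[\hat g_t\mid\mathcal F_{t-1}]\in\partial f(w_t)$ for all $t$.*

The next assumption is needed only for the upper bound in expectation.

**Assumption 2.** *$\min_i|\hat g_{1,i}|$ is bounded below by a positive constant.*

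Fix $\alpha,\delta>0$ and $\gamma\in(0,1]$. With coordinatewise operations, the adaptive HB starts from $w_0=w_1=0$, $v_0=0$ and iterates
$$v_t=\Big(1-\frac\gamma t\Big)v_{t-1}+\frac\gamma t\hat g_t^2,\qquad m_t=\sqrt{tv_t}+\delta,\tag1$$
$$w_{t+1}=P_Q\Big[w_t+\frac t{t+2}(w_t-w_{t-1})-\frac\alpha{t+2}\frac{\hat g_t}{m_t}\Big].\tag2$$
This is Algorithm 1 of Tao et al. (2021). On a box, the Euclidean and diagonally weighted projections coincide, so our negative results do not come from the choice of projection. Replacing $f(w)$ by $f(\alpha w)$, $Q$ by $Q/\alpha$ and $\delta$ by $\alpha\delta$, we assume $\alpha=1$.

We call $m_{t,i}$ the *masses*. They are nondecreasing, because
$$(m_t-\delta)^2=\frac{t-\gamma}{t-1}(m_{t-1}-\delta)^2+\gamma\hat g_t^2\qquad(t\ge2).\tag3$$
Following Ghadimi et al. (2015) and Tao et al. (2021), put
$$u_t=w_t-w_{t-1},\qquad p_t=tu_t,\qquad z_t=w_t+p_t.$$
Then $(t+1)w_t=\sum_{k=1}^tz_k$. When the projection is inactive, $z_{t+1}=z_t-\hat g_t/m_t$. We write $\|x\|_m^2=\sum_im_ix_i^2$.

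Update (2) normalizes the gradient before adding it to the momentum, as in Shen et al. (2018) and Ziyin et al. (2020). Adam uses the opposite order. In continuous time, that order admits a decreasing energy under a dimension-free condition (Belotto da Silva & Gazeau, 2018).

## 3 Individual Convergence of the Adaptive HB

We start from the one-step inequality of Tao et al., which remains valid when $z_t\notin Q$.

**Lemma 1.** *Let $\Psi_t=(t+1)\Delta_t+\frac12\|z_{t+1}-w^*\|_{m_t}^2+2M^2/\delta$ and $\xi_t=\langle g_t-\hat g_t,z_t-w^*\rangle$. Then*
$$\Psi_t\le\Big(\max_i\frac{m_{t,i}}{m_{t-1,i}}\Big)\Psi_{t-1}+\frac12\sum_i\frac{\hat g_{t,i}^2}{m_{t,i}}+\xi_t,\qquad|\xi_t|\le\min\big\{\Psi_{t-1},\,C\sqrt{\Psi_{t-1}}\big\}.$$

**Proof.** Let $\tilde z=z_t-\hat g_t/m_t$. The projection inequality in coordinate $i$, multiplied by $t+2$, gives
$$(z_{t+1}-\tilde z)_i\,(w_{t+1}-w)_i\le0\qquad(w\in Q).$$
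Add the case $w=w^*$ to $t+1$ times the case $w=w_t$. This gives $(z_{t+1}-\tilde z)_i(z_{t+1}-w^*)_i\le0$, so $\|z_{t+1}-w^*\|_{m_t}\le\|\tilde z-w^*\|_{m_t}$. Expand the square and use convexity in the form
$$\langle g_t,z_t-w^*\rangle\ge(t+1)\Delta_t-t\Delta_{t-1}.$$
The bounds on $\xi_t$ follow from $|\xi_t|\le2M\|z_t-w^*\|$ and $m_{t-1,i}\ge\delta$. ∎

**Theorem 2.** *Under Assumption 1, almost surely $\Delta_t=O(t^{-\theta}\log^2t)$. Under Assumptions 1 and 2, $\mathbb E\Delta_t=O(t^{-\theta}\log t)$.*

**Proof.** Since $f$ is bounded, we may assume $\theta>0$. By (3), $m_{t,i}=B_t\sqrt{S_{t,i}}+\delta$, where
$$B_t^2=\prod_{k=2}^t\frac{k-\gamma}{k-1}\asymp t^{1-\gamma},\qquad S_{t,i}=\gamma\sum_{k\le t}\frac{\hat g_{k,i}^2}{B_k^2}\le Ct^\gamma.$$
Fix $t_0\ge1$ and condition on $\mathcal F_{t_0}$, on which constants may depend. Let $I=\{i:S_{t_0,i}>0\}$, and let $A_t$ be the event that $S_{t,i}=0$ for all $i\notin I$. For $t\ge t_0$ set
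$$N_t=B_t\prod_{i\in I}\sqrt{S_{t,i}}\le Ct^{1-\theta},\qquad X_t=\mathbf 1_{A_t}\Psi_t/N_t.$$
On $A_t$, the maximum in Lemma 1 is at most $N_t/N_{t-1}$. Also,
$$a_t:=\frac1{2N_t}\sum_{i\in I}\frac{\hat g_{t,i}^2}{m_{t,i}}\le C\sum_{i\in I}\frac{S_{t,i}-S_{t-1,i}}{S_{t,i}},$$
so $\sum_{t_0<k\le t}a_k\le C\log t$. Lemma 1 gives
$$X_t\le\mathbf 1_{A_t}\big[\Psi_{t-1}/N_{t-1}+a_t+\xi_t/N_t\big].$$
The bracket is nonnegative, so we may replace $A_t$ by $A_{t-1}$. Using $|\xi_t|\le C\sqrt{\Psi_{t-1}}$, we obtain
$$X_t\le X_{t-1}+a_t+\mathbf 1_{A_{t-1}}\frac{\xi_t}{N_{t-1}}+C\sqrt{X_{t-1}}\big(N_{t-1}^{-1/2}-N_t^{-1/2}\big).\tag4$$
The third term on the right is a martingale difference.

Let $X_t^*=\max_{t_0\le k\le t}X_k$, and let $K_t<\infty$ be the supremum of $\mathbb EX_\sigma$ over stopping times $t_0\le\sigma\le t$. As in Lenglart (1977), stopping at level $x$ gives $\mathbb P(X_t^*\ge x)\le K_t/x$, and hence $\mathbb E\sqrt{X_t^*}\le2\sqrt{K_t}$. Summing (4) up to $\sigma$ yields $K_t\le C\log t+C\sqrt{K_t}$. Therefore $K_t=O(\log t)$.

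The Borel–Cantelli lemma along $t=2^{2^j}$ now gives $X_t=O(\log^2t)$ almost surely. Every sample path lies in $\bigcap_tA_t$ for some $t_0$, and $\Delta_t\le\Psi_t/t$. This proves the first claim. Under Assumption 2, take $t_0=1$. Then $A_t$ is certain and the constants are deterministic, which proves the second. ∎

Two comments on Theorem 2 follow.

- The choice $\gamma\le2\epsilon/d$ guarantees the exponent $\frac12-\epsilon$.
- Projecting $z_t$ instead of $w_t$ gives the conversion of Cutkosky (2019), which has expected error $O(1/\sqrt t)$ for every $d$ and $\gamma$. The next section shows that the two projections lead to different rates.

## 4 Optimality of the Exponent

Let $d\ge2$. We may assume $(d-1)\gamma\le2$. Otherwise we use the smallest number $d'$ of coordinates with $(d'-1)\gamma\ge1$. The remaining coordinates then do not enter $f$ and take part only in the start-up phase below.

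Let $D=\{(x,y):(x-2)_+^2+(1-y)_+^2\le1\}$. Let $\phi(s)=e^{-1/s}$ for $s>0$, and $\phi(s)=0$ otherwise. On $Q=[-\frac12,\frac72]^d$ define the convex function
$$f(w)=\sum_{i<d}\operatorname{dist}\big((w_i,w_{i+1}),D\big)+\varphi(w),\qquad\varphi(w)=\phi(-w_1)+\phi(w_d-3).\tag5$$
Its minimum is $f(0)=0$. The oracle will keep the iterates on the curve
$$\Gamma=\{w:(w_i,w_{i+1})\in\partial D\text{ for all }i<d\}.$$
This is a staircase whose straight pieces are parallel to $e_1,\dots,e_d$ and are joined by unit quarter circles. The points with $1\le w_i\le2$ lie on the $i$-th straight piece. On $\Gamma$ we have $f=\varphi$. We call the two ends, where $\varphi>0$, the *walls*. Let $\tau_t$ be the unit tangent at $w_t$, for a fixed orientation.

Fix $0<b<\min\{\frac\gamma2,\frac1{2(d-1)}\}$ and put $\eta=(1-2(d-1)b)/8$. Constants may depend on $d,\gamma,\delta,b$. Let $\underline m_t$ and $\overline m_t$ be the smallest and largest entries of $m_{t-1}$. Define the energy and the scaled speed by
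$$E_t=\varphi(w_t)+\frac{t+1}2\|u_t\|_{m_{t-1}}^2,\qquad q_t=\sqrt{tE_t/\underline m_t}.$$
A sufficiently large time $t$ is *regular* if
$$w_{t-1},w_t\in\Gamma,\qquad\underline m_t\ge t^\eta,\qquad\overline m_t/\underline m_t\le e^{2\sqrt{\log t}},\qquad q_t\le t^{1/4-\eta}.$$
All outputs will be bounded, so $\overline m_t\le C\sqrt t$. At regular times, therefore, $E_t\le Ct^{-2\eta}$ and $\|u_t\|\le t^{-3/4}$. The depth inside a wall is $O(1/\log t)$, so the projection is inactive. Moreover, (3) gives
$$\log\frac{m_{t,i}}{m_{t-1,i}}=\Big(\frac{1-\gamma}{2t}+\frac{\gamma\hat g_{t,i}^2}{2m_{t,i}^2}\Big)\big(1+O(t^{-\eta})\big).\tag6$$

The first lemma uses a subgradient as a constraint force, in the manner of the SHAKE integrator (Ryckaert et al., 1977).

**Lemma 3.** *Let $t$ be regular and $|a|\le1/(2\overline m_t)$. There are $k(a)=-k(-a)$ and $r=r(a)\in\partial f(w_t)$, with $\|k(a)\|\le1$ and $\|r\|\le t^{o(1)}(E_t+1/t)$, such that the output $k(a)+r$ gives $w_{t+1}\in\Gamma$ and*
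$$(t+2)u_{t+1}-tu_t=-\hat g_t/m_t=a\tau_t+O(\|r\|/\underline m_t).\tag7$$
*Call the step with $a=0$ quiet. A quiet step satisfies*
$$\log\frac{m_{t,i}}{m_{t-1,i}}=\frac{1-\gamma}{2t}+O(t^{-1-\eta}),\qquad E_{t+1}=E_t-\frac{5+\gamma}{2t}\big(E_t-\varphi(w_t)\big)+O(t^{-1-\eta}E_t).\tag8$$
*Outside the walls it preserves the direction of travel along $\Gamma$.*

**Proof.** The map $\Phi:\hat g_t\mapsto\hat g_t/m_t$ is odd and acts coordinatewise. On bounded sets its $i$-th derivative entry is $(1+o(1))/m_{t-1,i}$. Put $k(a)=\Phi^{-1}(-a\tau_t)$. Then
$$(t+2)u_{t+1}=tu_t+a\tau_t-Jr,$$
where $J$ is diagonal with entries $(1+o(1))/m_{t-1,i}$. This is (7).

In a wall take $r=\nabla\varphi(w_t)$. All vectors involved are parallel to $\Gamma$, and $\|r\|=\varphi\log^2(1/\varphi)$ satisfies the stated bound.

Elsewhere, $\Gamma$ coincides near $w_t$ with a copy of $\partial D$ in one coordinate plane. Let $n$ be its outward unit normal. For displacements $x$ in this plane, the curve has the local equation
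$$\Xi(x):=\langle n,x\rangle+h(\langle\tau_t,x\rangle)=0,\qquad0\le h(s)\le s^2.$$
In particular, $0\le\langle n,u_t\rangle\le\|u_t\|^2$. Take $r=\lambda n$, which is a subgradient for $0\le\lambda\le1$, and put $\varrho=\|u_t\|+|a|/t$.

At $\lambda=0$ we have $\Xi(u_{t+1})\ge0$. Now take $\lambda=6t\overline m_t\varrho^2$, which is at most $t^{o(1)}(E_t+1/t)<1$. Then $\|Jr\|/t=o(\varrho)$, so
$$\Xi(u_{t+1})\le\varrho^2-(6-o(1))\varrho^2+4\varrho^2\le0.$$
An intermediate $\lambda$ puts $w_{t+1}$ on $\Gamma$. For $a=0$ the velocity changes by $o(\|u_t\|)$, so the direction is preserved.

For a quiet step, $\|r\|/\underline m_t\le t^{-1/2-2\eta+o(1)}$, so (6) gives the first part of (8). The update also gives the identity
$$E_{t+1}=\varphi(w_{t+1})-\langle r,u_{t+1}\rangle+\frac{t^2\|u_t\|_{m_t}^2-\|r\|_{1/m_t}^2}{2(t+2)}.$$
For either choice of $r$, we have $\|r\|^2\le CE_t$ and
$$\varphi(w_{t+1})-\langle r,u_{t+1}\rangle=\varphi(w_t)+O(\|u_{t+1}\|^2)=\varphi(w_t)+O\big(E_t/(t\underline m_t)\big).$$
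Since $\frac{t^2}{(t+1)(t+2)}=1-\frac3t+O(t^{-2})$, the second part of (8) follows. ∎

**Lemma 4.** *Consider consecutive quiet steps inside a wall, at regular times in $[T,2T]$. Suppose they start with energy $E$ and with mass $m$ in the moving coordinate. Put $s=\sqrt{E/(Tm)}$. Then there are $O(1/(s\log T))$ such steps.*

**Proof.** By (8), the energy and the mass change by bounded factors. The depth is at most $h=C/\log T$. The moving coordinate of $t(t+1)u_t$ is monotone and has size $O(T^2s)$. In particular, the iterate turns at most once, so the path has length $O(h)$.

Steps with $\varphi(w_t)\le E_t/2$ have $\|u_t\|\ge cs$, so there are $O(h/s)$ of them. At each other step, convexity gives $\|\nabla\varphi\|\ge cE/h$, and $t(t+1)u_t$ changes by at least $cT^2s^2/h$. There are $O(h/s)$ of these as well. ∎

**Theorem 5.** *Let $d\ge2$, $\gamma\in(0,1]$ and $\alpha,\delta,\epsilon>0$. There are a convex Lipschitz function on a box and an oracle satisfying Assumptions 1 and 2 such that:*

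1. *with positive probability, $\Delta_t\ge t^{-\theta-\epsilon}$ for infinitely many $t$;*
2. *$\mathbb E\Delta_t\ge t^{-\theta-\epsilon}$ for infinitely many $t$.*

**Proof.** Use the function (5). Choose $b$ so that $\theta_b:=\frac12-(d-1)b<\theta+\epsilon/2$. Take $T_0\equiv1\pmod 3$ large and set $T_{j+1}=\lceil T_j^{\gamma/(\gamma-2b)}\rceil$.

The oracle may *abort*, after which it returns ordinary subgradients forever. We show by induction that, unless it has aborted, each $T=T_j$ with $j\ge1$ is regular and satisfies
$$\underline m_T\asymp\overline m_T\asymp T^{1/2-b},\qquad q_T\le C,\tag9$$
with constants independent of $j$.

*Start-up.* Divide the steps before $T_0$ into triples. In each triple, prescribe the values $-a,2a,-a$ for every coordinate of $\hat g_t/m_t$. Here $a=1/(4+4m)$ and $m$ is the common mass before the triple. By (3), each step at most triples the mass. Hence the required outputs $g_t^\circ$ have entries bounded above and away from zero in absolute value.

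The oracle picks a subgradient $g_t$, with $g_1=0$. With probability $\frac12$ it returns $g_t^\circ$; otherwise it returns $2g_t-g_t^\circ$ and aborts. Thus Assumption 2 holds.

In a successful triple, the entries of $z$ take the values $a,-a,0$, so the iterate returns to rest at $0$. With positive probability, it is therefore at rest at time $T_0$ with masses $\asymp\sqrt{T_0}$. Zero outputs then give (9) at $T_1$.

Now assume (9) at $T=T_j$, and put $L=\sqrt{\log T}$.

*Acceleration.* Let $\nu=T^{-(1-b)/2}$. Until time $T'=T+\lceil L/\nu^2\rceil$, apply Lemma 3 with independent fair signs $a_t=\pm\nu$. This is unbiased because $k$ is odd and $\partial f(w_t)$ is convex.

Abort if a partial sum of the $a_t$ exceeds $L$ in absolute value, or if the final sum is below $L^{1/4}$ in absolute value. Kolmogorov's inequality and the bound on the largest binomial probability show that this has probability $O(L^{-1/4})$.

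Suppose that so far $\|p_t\|\le2L$ and the masses have grown by a factor of at most $e^L$. Then the path has length at most $T^{-b+o(1)}$, so the bound $\varphi=O(T^{-1/2-b})$ persists. The times are therefore regular, and $\|r\|/\underline m_t\le T^{-1+o(1)}$. The total variation of $\tau_t$ is at most the path length. Summing (7) by parts, and summing (6), gives
$$p_t=p_T+\Big(\sum_{T\le l<t}a_l\Big)\tau_T+o(1),\qquad\log\frac{m_{t-1,i}}{m_{T-1,i}}=\frac\gamma2(t-T)\nu^2\tau_{T,i}^2+o(L).$$
These estimates maintain the two supposed bounds up to $T'$.

The vector $\tau_T$ has at most two nonzero entries. Hence the heaviest coordinate at $T'$ has $\tau_{T,i}^2\ge\frac12-o(1)$. With $\Lambda_0=\overline m_{T'}=T^{1/2-b+o(1)}$, we obtain
$$c\sqrt L\,\Lambda_0\le TE_{T'}\le T^{o(1)}\Lambda_0.\tag{10}$$

*Amplification.* Put $\Lambda_k=2^k\Lambda_0$. We run rounds $k=0,1,\dots$ as long as $\Lambda_k\le c_1\sqrt T$, where the constant $c_1$ is fixed below.

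In round $k$, if $w_{t,i}\in[\frac54,\frac74]$ and $m_{t-1,i}<\Lambda_k$, the oracle returns $\pm e_i$ with a fair sign. We call this a *kick*. It is unbiased and keeps the iterate on $\Gamma$. All other steps are quiet. The round ends when all masses are at least $\Lambda_k$.

Consider the energy divided by the determinant,
$$Y_t=E_t\Big/\prod_im_{t-1,i}.$$
A quiet step changes $\log Y_t$ by $O(1/t)$. At a kick, all the energy is in coordinate $i$, and $(t+2)u_{t+1}=tu_t(1+\zeta_t)$ with $\zeta_t=\mp1/(tu_{t,i}m_{t,i})$. The growth of the $i$-th mass cancels in $Y_t$:
$$\log\frac{Y_{t+1}}{Y_t}=2\log|1+\zeta_t|+O(1/t),\qquad\zeta_t^2\le\frac1{tE_tm_{t,i}}.\tag{11}$$
The $\zeta_t$ are martingale differences. Abort if one of their partial sums exceeds $1$ in absolute value.

Suppose that so far $t\le2T$ and $\sum\zeta_l^2\le\frac14$. Then $Y_t\asymp Y_{T'}$. By (6) and (8), the masses in round $k$ are at most $2\Lambda_k$. They are at least $\Lambda_k/2$ if $k\ge1$, and at least $ce^{-L}\Lambda_0$ if $k=0$. Consequently,
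$$c\,2^{dk}E_{T'}\le E_t\le T^{o(1)}2^{dk}E_{T'},\qquad q_t^2\le T^{(d-1)b+o(1)},\tag{12}$$
and regularity persists.

After its $l$-th kick, a coordinate has mass at least $\sqrt{\gamma l}$. Round $k$ thus contains $O(\Lambda_k^2)$ kicks, and the sum of $1/m_{t,i}$ over them is $O(\Lambda_k)$. By (10)–(12),
$$\sum\zeta_t^2\le C\sum_k\frac{\Lambda_k}{T2^{dk}E_{T'}}\le\frac C{\sqrt L}.$$
This maintains the supposed bound on $\sum\zeta_l^2$. Doob's inequality bounds the probability of aborting by $C/\sqrt L$.

We next check that the rounds end before $2T$. In round $k$, the numbers $\sqrt{E_t/(Tm_{t-1,i})}$ lie in an interval $[s_-,s_+]$ with $s_-\ge cL^{1/4}2^{k/2}/T$. The ratio $s_+/s_-$ is $T^{o(1)}$ for $k=0$. For $k\ge1$ it is bounded independently of $c_1$.

By Lemmas 3 and 4, the iterate travels from wall to wall at least once in every $C/s_-$ steps. Each crossing offers at least $c/s_+$ kicks to every coordinate. So round $k$ lasts at most $C(1+\Lambda_k^2s_+)/s_-$ steps. The total duration is at most
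$$CTL^{-1/4}+T^{1-2b+o(1)}+C'c_1^2T,$$
where $C'$ does not depend on $c_1$. For small $c_1$ this is below $T/2$. The last round therefore ends before $2T$, with
$$m_{t,i}\asymp\sqrt T,\qquad E_t=T^{-\theta_b+o(1)},\qquad q_t=T^{(d-1)b/2+o(1)}.\tag{13}$$

*Waiting.* All further steps before $T_{j+1}$ are quiet. While the times remain regular, (8) gives $m_{t,i}\asymp T^{\gamma/2}t^{(1-\gamma)/2}$. It also shows that $\log q_t$ changes by $(-1+o(1))/t$ per step outside the walls, and by $O(1/t)$ inside them.

On a block $[t,2t]$, the quantity $q$ thus changes by a bounded factor. If $q_t\ge1$, the block contains $O(q_t)$ visits to the walls. By Lemma 4, they occupy $O(t/\log t)$ steps in total. Hence $q_{2t}=2^{-1+o(1)}q_t$ whenever $q_t\ge1$, and regularity persists. Since $(d-1)\gamma\le2$,
$$T_{j+1}/T\ge T^{2b/\gamma}\ge T^{(d-1)b}.$$
By (13), $q$ has therefore fallen to $O(1)$ by time $T_{j+1}$. The masses are then $\asymp T_{j+1}^{1/2-b}$, which proves (9) for $j+1$.

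*The error.* For large $T_0$, the abort probabilities after start-up sum to at most $C\sum_j(\log T_j)^{-1/8}<\frac12$. So with positive probability the oracle never aborts.

On that event, consider the interval $[2T,3T]$ with $T=T_j$. The iterate completes at least $cq_{2T}$ visits to the walls, at speed $O(q_{2T}/T)$. At each turning point, (7) shows that the kinetic energy is $o(E_t)$, so $\varphi=T^{-\theta_b+o(1)}$ there.

Since $\phi^{-1}(x)=1/\log(1/x)$, each visit crosses a depth interval of length at least $c_\epsilon/\log T$ on which $\varphi\ge T^{-\theta_b-\epsilon/4}$. Thus $\Delta_t\ge T^{-\theta_b-\epsilon/4}$ for at least $c'_\epsilon T/\log T$ times $t\in[2T,3T]$. This proves the first claim. The $T_j$ are deterministic, so taking expectations and averaging over $[2T_j,3T_j]$ proves the second. ∎

Theorem 5 has the following consequences and scope.

- No fixed $\gamma>0$ gives the rate $O(1/\sqrt t)$, even in dimension two.
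- Every polynomial rate is lost from $d=2$ for AdaGrad ($\gamma=1$), and from $d=11$ for $\gamma=0.1$.
- The oracle chooses its noise and its subgradients according to the history, as Assumption 1 allows. We do not claim the same exponent for i.i.d. sampling.

## 5 Extension to Full-Gradient Cases

When the dimension is a large enough multiple of $1/\gamma$, exact gradients sustain the amplification by themselves.

**Theorem 6.** *Let $\gamma\in(0,1]$, $\alpha,\delta>0$ and $d\ge25/\gamma+17$. There is a strongly convex $f\in C^\infty(\mathbb R^d)$ with Lipschitz gradient such that the unprojected adaptive HB with $\hat g_t=\nabla f(w_t)$ has bounded iterates and*
$$\liminf_{t\to\infty}\big(f(w_t)-f(w^*)\big)>0.$$
*The projected method has the same iterates on every sufficiently large box or ball.*

We add two remarks.

- By Theorems 2 and 6, the smallest dimension in which the full-gradient method can fail to converge is $\Theta(1/\gamma)$.
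- In the construction, a pulse travels around a ring of coordinates, on which $v_t$ tends to the all-ones vector. Fluctuations of $v_t$ that vanish in the limit are enough to cancel the friction.

## 6 Conclusion

The individual convergence exponent of the adaptive HB with $\beta_{1t}=\frac t{t+2}$ and $\beta_{2t}=1-\frac\gamma t$ is $\max\{0,(1-(d-1)\gamma)/2\}$. A worst-case guarantee thus requires the memory of the EMA to exceed that of the momentum by a factor of order $d$. We have not determined the exact exponent for full gradients, or whether the cycle in Theorem 6 can attract an open set of initial points.

## References

- A. Belotto da Silva, M. Gazeau. A general system of differential equations to model first order adaptive algorithms. arXiv:1810.13108, 2018.
- S. Bock, M. G. Weiß. Non-convergence and limit cycles in the Adam optimizer. arXiv:2210.02070, 2022.
- A. Cutkosky. Anytime online-to-batch, optimism and acceleration. ICML, 2019.
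- J. Duchi, E. Hazan, Y. Singer. Adaptive subgradient methods for online learning and stochastic optimization. JMLR, 2011.
- E. Ghadimi, H. R. Feyzmahdavian, M. Johansson. Global convergence of the heavy-ball method for convex optimization. ECC, 2015.
- B. Goujaud, A. Taylor, A. Dieuleveut. Provable non-accelerations of the heavy-ball method. arXiv:2307.11291, 2023.
- N. Harvey, C. Liaw, Y. Plan, S. Randhawa. Tight analyses for non-smooth stochastic gradient descent. COLT, 2019.
- S. Heilman, S. Mohanty. On the convergence of Adam, revisited. arXiv:2607.03519, 2026.
- G. Kornowski, O. Shamir. Gradient descent's last iterate is often (slightly) suboptimal. arXiv:2604.13870, 2026.
- G. E. Kuzmak. Asymptotic solutions of nonlinear second order differential equations with variable coefficients. J. Appl. Math. Mech., 1959.
- E. Lenglart. Relation de domination entre deux processus. Ann. Inst. H. Poincaré B, 1977.
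- X. Li, M. Liu, F. Orabona. On the last iterate convergence of momentum methods. ALT, 2022.
- M. C. Mukkamala, M. Hein. Variants of RMSProp and Adagrad with logarithmic regret bounds. ICML, 2017.
- Y. Nesterov, V. Shikhman. Quasi-monotone subgradient methods for nonsmooth convex minimization. JOTA, 2015.
- W. Ou, X. Wang. Revisiting AdaGrad in stochastic convex optimization: last iterates, high probability, and lower bounds. arXiv:2609.32729, 2026.
- B. T. Polyak. Some methods of speeding up the convergence of iteration methods. USSR Comput. Math. Math. Phys., 1964.
- M. Preobrazhenskaia, M. Sidorov, I. Preobrazhenskii, E. Gorbunov. Last iterate convergence of AdaGrad-Norm for convex non-smooth optimization. arXiv:2604.10728, 2026.
- S. Reddi, S. Kale, S. Kumar. On the convergence of Adam and beyond. ICLR, 2018.
- J.-P. Ryckaert, G. Ciccotti, H. Berendsen. Numerical integration of the Cartesian equations of motion of a system with constraints. J. Comput. Phys., 1977.
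- L. Shen, C. Chen, F. Zou, Z. Jie, J. Sun, W. Liu. A unified analysis of AdaGrad with weighted aggregation and momentum acceleration. arXiv:1808.03408, 2018.
- W. Tao, S. Long, G. Wu, Q. Tao. The role of momentum parameters in the optimal convergence of adaptive Polyak's heavy-ball methods. ICLR, 2021.
- L. Ziyin, Z. T. Wang, M. Ueda. LaProp: separating momentum and adaptivity in Adam. arXiv:2002.04839, 2020.

## A Supplementary Material

### A.1 Proof for Theorem 6

We construct a trajectory by a two-scale expansion (Kuzmak, 1959). We then fit a function to it, as Goujaud et al. (2023) do for HB cycles. Notation is local to this appendix, and a bar denotes the mean over $s\in[0,2\pi]$.

Let $K=\lceil(13+25/\gamma)/2\rceil$ and $n=2K+1$, so that $n+1\le d$. It suffices to work in dimension $n+1$, since further coordinates can rest at the minimum of a quadratic.

**Step 1: the pulse.** There is a mean-zero $\psi$ with $\psi'=\sum_{k=1}^Kc_k\cos ks$ and all $c_k>0$ such that
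$$\overline{\psi''^2}=1,\qquad\overline{\psi'^2\psi''^2}=(1+5/\gamma)\,\overline{\psi'^2}.\tag{14}$$
To see this, let $y=\cos s+\sigma\sum_{k=2}^K\cos ks$ and $R(\sigma)=\overline{y^2y'^2}\big/\big(\overline{y^2}\;\overline{y'^2}\big)$. Then $R(0)=\frac12$. For $\sigma=1$, the $j$-th Fourier coefficient of $y^2$ is at least $(N-|j|)_+/4$, where $N=2K-1$. Hence
$$\overline{y^2y'^2}\ge\frac1{32}\sum_{j=1}^Nj^2(N-j)^2=\frac{N^5-N}{960},$$
$$R(1)\ge\frac{N^5-N}{40K^2(K+1)(2K+1)}\ge\frac{2(2K-1)(K-1)^2}{5(K+1)(2K+1)}>\frac25(K-4)\ge1+\frac5\gamma.$$
An intermediate $\sigma$ and a rescaling give (14).

**Step 2: a base function.** For a periodic function $W$, write $\mathbf W(s)=(W(s+2\pi j/n))_{j=0}^{n-1}$. The curve $\boldsymbol\psi$ is an embedded circle because $c_1>0$.

Let $A$ be the symmetric circulant matrix with eigenvalue $k^2$ on the Fourier modes $\pm k$, $1\le k\le K$, and eigenvalue $\sqrt\kappa$ on constants. Let $\chi\in C_c^\infty(\mathbb R^n)$ be a function of the distance to the curve, equal to half its square near the curve. For small $\kappa>0$,
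$$f_0(x)=\tfrac12x^\top Ax+\kappa\chi(x)$$
is strongly convex and invariant under cyclic shifts. Hence $\nabla f_0(\mathbf W(s))=\mathbf G(s)$ for a scalar function $G=G[W]$. We have $G[\psi]=-\psi''$. Integrating $\frac d{ds}f_0(\mathbf W(s))$ shows that $\overline{W'G[W]}=0$ for every $W$.

The linearization of $W''+G[W]$ at $\psi$ is the self-adjoint operator
$$\mathcal L=\partial_s^2+\mathcal A+\kappa(I-\mathcal T).$$
Here $\mathcal A$ multiplies $e^{iks}$ by the eigenvalue of $A$ at $k\bmod n$. The operator $\mathcal TW=\psi'\langle\boldsymbol\psi',\mathbf W\rangle/\|\boldsymbol\psi'\|^2$ is an orthogonal projection in $L^2$.

Since $n>2K$, on trigonometric polynomials of degree at most $K$ the operator $\mathcal T$ is the projection onto $\psi'$. On this space, $\mathcal L$ has eigenvalue $0$ on $\psi'$, eigenvalue $\sqrt\kappa+\kappa$ on constants, and eigenvalue $\kappa$ on their orthogonal complement. On the higher frequencies, $\mathcal L\preceq-(K+1)^2+K^2+\kappa\le-1$.

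Thus, for smooth $r\perp\psi'$, the equation $\mathcal LW=r$ has a unique smooth solution $W\perp\psi'$. Its high-frequency part is bounded in the Sobolev space $H^2$, and hence uniformly, by $C\|r\|_{L^2}$ with $C$ independent of $\kappa$.

**Step 3: a formal trajectory.** The unprojected iteration is
$$(t+2)(x_{t+1}-x_t)-t(x_t-x_{t-1})+\frac{g_t}{\sqrt{tv_t}+\delta}=0,\qquad t(v_t-v_{t-1})-\gamma(g_t^2-v_{t-1})=0.\tag{15}$$
Let $\varepsilon=t^{-1/4}$, $\ell=\log t$ and $\mathcal D=t\partial_t$. Substitute
$$x_t=\mathbf W(s(t),t),\qquad v_t=\mathbf U(s(t),t),\qquad g_t=\nabla f_0(x_t),\qquad\frac{ds}{dt}=\varepsilon^3\omega(t),$$
where
$$(W,U,\omega)=(\psi,1,1)+\sum_{j\ge1}\varepsilon^j(W_j,U_j,\omega_j).$$
The coefficients are polynomials in $\ell$, and $W_j,U_j$ are smooth and periodic in $s$. Multiply the two equations in (15) by $\varepsilon^{-2}$ and $\varepsilon$ respectively. Taylor expansion turns their left sides into
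$$F_1=\omega^2W''+U^{-1/2}G+\varepsilon\big[2\omega\mathcal DW'+(\mathcal D\omega+\tfrac54\omega)W'\big]+\varepsilon^2(\cdots),$$
$$F_2=\omega U'+\varepsilon\big[\mathcal DU-\gamma(G^2-U)\big]+\varepsilon^2(\cdots).$$
The omitted terms are power series in $\varepsilon$ whose coefficients are smooth in the unknowns and their $\partial_s$- and $\mathcal D$-derivatives. Define
$$H_1=\varepsilon^{-1}\,\overline{U^{1/2}W'F_1+\tfrac14\omega U^{-1/2}W'^2F_2},\qquad H_2=\varepsilon^{-1}\,\overline{F_2}.$$
The terms carrying $\varepsilon^{-1}$ vanish identically, since they are the means of $(\frac12\omega^2U^{1/2}W'^2)'+W'G$ and of $\omega U'$.

Let $\Pi_1$ and $\Pi_2$ remove the components along $\psi'$ and along constants, respectively. It suffices to solve
$$\Pi_1F_1=\Pi_2F_2=H_1=H_2=0.\tag{16}$$
Indeed, (16) gives $F_2=0$ and $F_1=c\psi'$, where the series $c$ satisfies $c\,\overline{U^{1/2}W'\psi'}=0$. So $c=0$.

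At order zero, (16) holds by (14), because $H_2=-\gamma(\overline{\psi''^2}-1)$ and
$$H_1=\tfrac54\overline{\psi'^2}-\tfrac\gamma4\,\overline{\psi'^2(\psi''^2-1)}.$$
The vanishing of this expression is the balance between friction and amplification.

At order $j\ge1$, the new coefficients enter through the linearization at $(\psi,1,1)$, with $\mathcal D$ acting as $\partial_\ell-j/4$. The first two equations prescribe
$$\Pi_1\big[\mathcal LW_j+(2\omega_j+\tfrac12U_j)\psi''\big]\qquad\text{and}\qquad U_j'.$$
By Step 2, they can be solved with $\omega_j=0$ and $\overline{U_j}=0$. Since $\mathcal L\psi''=\kappa\psi''$, they remain satisfied when we add
$$\big(a\psi'',\ c,\ -\kappa a/2-c/4\big)$$
to $(W_j,U_j,\omega_j)$, for any polynomials $a(\ell),c(\ell)$. The last two equations then take the form
$$\begin{pmatrix}-2-\frac\kappa2\overline{\psi'^2}&0\\0&1\end{pmatrix}\partial_\ell\binom ac+N_j\binom ac=\text{a given polynomial},$$
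with a constant matrix $N_j$. Such a system always has a polynomial solution: invert the first matrix, and treat the invertible and nilpotent blocks of the resulting coefficient matrix separately. This solves (16) to all orders.

At first order, $W_1=\tilde W+a(\ell)\psi''$, where
$$\mathcal L\tilde W=r:=-\tfrac54\psi'-\tfrac12\tilde U\psi'',\qquad\tilde U'=\gamma(\psi''^2-1),\qquad\overline{\tilde U}=0.$$
The function $r$ is independent of $\kappa$ and $\ell$. Integration by parts gives $\overline r=-\frac\gamma4\overline{\psi'^2\psi'''}$, which is positive because all $c_k>0$.

Let $J(s)$ be the average of the coordinates of $\mathbf W_1(s)$. Averaging removes the modes $1\le|k|\le K$. So $J$ is independent of $\ell$, and $J=\overline r/(\sqrt\kappa+\kappa)+O(1)$ by Step 2. Fix $\kappa$ so small that $J\ge1$.

**Step 4: an exact trajectory for large $t$.** By Borel's cutoff construction, choose smooth functions $W,U,\omega$ that have the above asymptotic expansions, differentiable term by term. They give sequences $\tilde x_t$, $\tilde v_t$ and $g_t=\nabla f_0(\tilde x_t)$ that satisfy (15) up to $O(t^{-\infty})$, meaning $O(t^{-j})$ for every $j$.

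Keep $g_t$ fixed. The second equation of (15) is then linear in $v$, and the first is linear in $x$ once $v$ is known. Their integrating factors grow polynomially. Summing the residuals from infinity gives an exact solution $(x_t,v_t)$ within $O(t^{-\infty})$ of $(\tilde x_t,\tilde v_t)$. In particular,
$$g_t-\nabla f_0(x_t)=O(t^{-\infty}),\quad v_t\to\mathbf 1,\quad x_t-x_{t-1}=O(t^{-3/4}),\quad\|g_t\|\to\sqrt n.\tag{17}$$

We claim that the points $x_t$ are well separated. Regard $\mathbf W$ as a function of $(s,\varepsilon)$. For small $\varepsilon'<\varepsilon$, let $\varrho=\|\mathbf W(s,\varepsilon)-\mathbf W(s',\varepsilon')\|$. The curves $\mathbf W(\cdot,\varepsilon)$ converge in $C^1$ to an embedded circle, and $\|\partial_\varepsilon\mathbf W\|\le\varepsilon^{-1/2}$. So, on the circle,
$$\operatorname{dist}(s,s')\le C\varrho+C\varepsilon^{-1/2}(\varepsilon-\varepsilon').$$
The coordinate average of $\mathbf W$ has leading term $\varepsilon J(s)$. Its $\varepsilon$-derivative is at least $\frac12$, and its $s$-derivative is $O(\varepsilon)$. Therefore
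$$\tfrac12(\varepsilon-\varepsilon')\le\varrho+C\varepsilon\operatorname{dist}(s,s').$$
Together these inequalities give $\varrho\ge c(\varepsilon-\varepsilon')$. Hence $\|x_{t'}-x_t\|\ge ct^{-5/4}$ for all large $t$ and all $t'>t$.

Let $\zeta$ denote a smooth cutoff, supported in the open unit ball and equal to $1$ near $0$. Put
$$f_1(x)=f_0(x)+\sum_{t\ge T}\zeta\big(t^2(x-x_t)\big)\,\langle g_t-\nabla f_0(x_t),x-x_t\rangle.$$
For large $T$ the supports are disjoint. By (17), the series converges in every $C^j$ and is small in $C^2$. So $f_1$ is smooth and strongly convex, and $\nabla f_1(x_t)=g_t$ for $t\ge T$.

**Step 5: the initial segment.** We first choose $g_1,\dots,g_{T-1}$ that lead from rest, with $v_0=0$, to the required values of $v_{T-1}$ and $x_T-x_{T-1}$.

In each coordinate, the sequences producing the required $v_{T-1}$ form an ellipsoid, which is connected. Its two constant sequences give final velocities of opposite signs and of size at least $cT^{-1/2}$. The required velocity is $O(T^{-3/4})$, so it is attained when $T$ is large. Redefine $x_0=x_1,\dots,x_{T-1}$ as the resulting points, translated so that the segment ends at $x_T$.

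To make these $g_t$ gradients of a convex function, we add one coordinate that records the time. Let $h_t$ be the unprojected iterates on $\frac H2(h-H)^2$, with masses $m_t$ and $z_t=h_t+t(h_t-h_{t-1})$.

For large $H$, the numbers $\lambda_t=H/m_t$ are nonincreasing and at most $1$. We have $z_{t+1}=z_t-\lambda_t(h_t-H)$ and
$$2(h_t-H)(z_t-H)\ge(t+2)(h_t-H)^2-t(h_{t-1}-H)^2.$$
It follows that
$$\Psi_t=(z_{t+1}-H)^2+(t+1)\lambda_t(h_t-H)^2$$
is nonincreasing. In particular, $z_t$ and its running average $h_t$ are bounded.

Now fix $t$ and let $H\to\infty$. Then
$$H\lambda_t\to\mu_t:=\Big(t-t\prod_{k\le t}(1-\gamma/k)\Big)^{-1/2},\qquad z_{t+1}\to Z_t:=\sum_{k\le t}\mu_k.$$
So the $h_t$ converge to limits $h_1^\circ<h_2^\circ<\cdots$, and
$$H-\sqrt{\Psi_t}\to Z_t-\tfrac{t+1}2\mu_t.$$
The right side is asymptotic to $\frac32\sqrt t$. Choose $T'\ge T$ at which it exceeds $h_T^\circ$. For large $H$, monotonicity of $\Psi$ gives $z_t>h_T$ for all $t>T'$. Consequently $h_t\ge h_T$ for all $t\ge T$. Also, the gaps in $h_1<\dots<h_T$ exceed some $\rho>0$ independent of $H$.

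Finally, define
$$f(x,h)=f_1(x)+\frac H2(h-H)^2+\zeta\Big(\frac xB\Big)\sum_{t=1}^{T-1}\zeta\Big(\frac{h-h_t}\rho\Big)\langle g_t-\nabla f_1(x_t),x-x_t\rangle.$$
In the Hessian of the last term, the $xx$ block is $O(1/B)$ and the other entries are $O(B)$, uniformly in $H$. Take $B$ large and then $H$ large. By the Schur complement criterion, $f$ is strongly convex, and its Hessian is bounded.

By construction, $\nabla f(x_t,h_t)=(g_t,H(h_t-H))$ for every $t\ge1$. After translating $x_1$ to the origin, the adaptive HB on $f$ therefore generates exactly the bounded sequence $(x_t,h_t)$. The gradient of $f$ is Lipschitz and $\|g_t\|\to\sqrt n$, so the error stays bounded away from zero. ∎
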